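\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\es}{\epsilon_{stat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\nr}[1]{\|#1\|_{(r)}}
\newcommand{\nn}[1]{\|#1\|_{\bullet}}
\DeclareMathOperator{\tr}{tr}

\title{Over-parameterized matrix sensing by gradient descent\\ with nearly optimal sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Factorized Gradient Descent (FGD) for recovering a positive semidefinite matrix $X^*\in\R^{d\times d}$ of rank $r$ and condition number $\kappa$ from $n$ Gaussian measurements with noise level $\sigma$. When the factor $F\in\R^{d\times k}$ is wider than the true rank, existing guarantees need at least $k\kappa^2d$ samples from a warm start, or $r^2d\,\mathrm{poly}(\kappa)$ samples from a small random start. We show that $\tilde O(d\max\{r,\sigma^2/\sigma_r^2\})$ samples suffice from a small random start, for every $k\ge 2r$, where $\sigma_r$ is the smallest nonzero eigenvalue of $X^*$. This bound is free of $k$, linear in $r$ and polylogarithmic in $\kappa$. After $\tilde O(\kappa)$ iterations, the error is $O(\sigma\sqrt{d/n})$ in spectral norm and $O(\sigma\sqrt{rd/n})$ in Frobenius norm, with no factor of $k$, $\kappa$ or $\log d$. The proof treats FGD as a perturbed Riccati flow and exposes the random initialization one spectral scale at a time.
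\end{abstract}

\section{Introduction}

In low rank matrix sensing, one observes $y_i=\ip{A_i}{X^*}+\epsilon_i$ for $i=1,\dots,n$. The $A_i$ are known symmetric matrices, the $\epsilon_i$ are noise, and the target $X^*\succeq0$ has nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$. We write $\kappa=\sigma_1/\sigma_r$. Since $r$ is rarely known, one picks a generous width $k$ and minimizes
\begin{equation}
\mathcal L(F)=\frac1{4n}\sum_{i=1}^n\big(y_i-\ip{A_i}{FF^\top}\big)^2,\qquad F\in\R^{d\times k},
\end{equation}
by Factorized Gradient Descent (FGD):
\begin{equation}\label{eq:fgd}
F_{t+1}=F_t-\eta\,G(X_t)F_t,\qquad X_t=F_tF_t^\top,\qquad G(X)=\frac1n\sum_{i=1}^n\big(\ip{A_i}{X}-y_i\big)A_i .
\end{equation}

\citet{zhuo} analyzed this method for $k>r$ from a warm start. Their main theorem takes $n\gtrsim k\kappa^2d\log^3d\cdot\max\{1,\sigma^2/\sigma_r^2\}$ and gives spectral error $\kappa\sigma\sqrt{d\log d/n}$ after $\tilde O(\frac{\sigma_r}{\sigma}\sqrt{n/d})$ iterations. The Frobenius error is larger by a factor $\sqrt k$. Later work removed the dependence on $k$ by using a small random initialization, at the price of a sample size quadratic in $r$ \citep{ss,ding}. \citet{sz} obtained linear dependence on $r$, for $k=r$ and a spectral initialization. All of these sample sizes are polynomial in $\kappa$. Convex programming, in contrast, needs only $O(rd)$ samples \citep{cp}. This raises the following question.

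\emph{Without knowing the rank, can plain FGD reach the minimax error from about $rd$ samples, even when the factor is very wide and the target is badly conditioned?}

\medskip\noindent\textbf{Contribution.}
We show that it can, for Gaussian measurements and all $k\ge(1+\gamma)r$, where $\gamma>0$ is any fixed constant. The sample size is optimal up to logarithmic factors, and the error has the minimax order with no logarithmic loss. Table~\ref{tab} compares the result with the closest earlier guarantees. Whether the quadratic dependence on $r$ is needed under small initialization was asked by \citet{ss}, and whether $\kappa$ is needed was asked by \citet{sz}. Our theorem answers both questions for these widths, up to logarithms. Section~\ref{sec:disc} lists what it does not cover.

\begin{table}[h]
\centering\small
\begin{tabular}{llllll}
\toprule
 & Width & Start & Samples & $\nF{X_t-X^*}^2$ & Iterations\\
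\midrule
\citet{zhuo} & $k>r$ & warm & $\kappa^2kd$ & $\kappa^2kd\sigma^2/n$ & $\frac{\sigma_r}{\sigma}\sqrt{n/d}$\\
\citet{ding} & $k\ge r$ & small random & $\kappa^4r^2d$ & $\kappa^2rd\sigma^2/n$ & $\kappa^4$\\
\citet{sz} & $k=r$ & spectral & $\kappa^2rd$ & $\kappa^2rd\sigma^2/n$ & $\kappa^2$\\
Theorem~\ref{thm} & $k\ge(1+\gamma)r$ & small random & $rd$ & $rd\sigma^2/n$ & $\kappa$\\
\bottomrule
\end{tabular}
\caption{Guarantees for FGD when $\sigma\le\sigma_r$. Constants and logarithms are omitted.}\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Works related to over-parameterization.}
Near the solution, over-parameterized FGD converges sublinearly \citep{zhuo,xiong}. \citet{czz} prove an asymmetric version of the warm start guarantee with $n\gtrsim\kappa^2k^2d$. Small initialization was analyzed by \citet{lmz} for $k=d$, by \citet{ss} for general $k$, and by \citet{ding} with noise. \citet{jin} describe its incremental learning behavior, and \citet{xu} accelerate it by preconditioning. These analyses of small initialization need a restricted isometry constant of order at most $r^{-1/2}$, which costs $r^2d$ samples. \citet{wind} avoids the extra factor $r$ for mini-batch stochastic gradient descent.

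\paragraph{Works related to sample complexity.}
The argument of \citet{sz} has been carried over to scaled gradient descent by \citet{lh}, who list the condition number, random initialization and over-parameterization as open problems. Polynomial dependence on $\kappa$ can be avoided by changing the algorithm. One can initialize with projected gradient steps \citep{tu} or, in matrix completion, treat the spectrum in stages \citep{hw,cly}. Our stages are similar in spirit to the latter, but they occur only in the analysis.

\paragraph{Tools used in the analysis.}
The reduction of gradient descent to a perturbed flow follows \citet{wind}. The explicit solution of the Riccati equation and its associated linear system are classical; \citet{mv} use them for the unperturbed factorization flow. Lemma~\ref{lem:dich} is a finite-time form of the roughness of exponential dichotomies \citep{coppel}. Exposing a Gaussian matrix along adaptively chosen directions is a standard device, used for example by \citet{bolt}. The virtual sequences indexed by a net are due to \citet{sz}. The new ingredients are a stability estimate that needs no eigenvalue gap (Lemma~\ref{lem:stab}) and a reduction of the random initialization to rank $r$ (Lemma~\ref{lem:red}).

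\subsection{Motivating Example}

The following heuristic explains the result. Let $\sigma_1=1$ and run the population gradient flow from $F_0=e^{-L}I$. The estimate of an eigenvalue $\mu>0$ at time $s$ is
\[
\frac{\mu}{1+(\mu e^{2L}-1)e^{-2\mu s}} .
\]
Eigenvalues well above $L/s$ have been learned, and those well below it are still invisible. So the spectral error is about $L/s$, whatever the spectrum. If the iterates were independent of the data, the sampling error in $G$ would be $\sqrt{rd/n}$ times this error. Its integral up to time $\kappa L$ would then be only about $\sqrt{rd/n}\,L\log(2\kappa)$.

There are two obstacles. First, the iterates depend on the data, and decoupling them requires a trajectory that is stable even while it passes near saddle points. Second, when $k\ll d$, a random $F_0$ has relative overlap only $\sqrt{k/d}$ with each signal direction, and a perturbation of that size can erase the overlap. Lemmas~\ref{lem:stab} and~\ref{lem:red} address these two obstacles.

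\subsection{Organization}
Section~\ref{sec:main} states the theorem. Section~\ref{sec:proof} presents the main lemmas and shows how they fit together. Section~\ref{sec:disc} discusses limitations. The appendices contain the complete proofs.

\subsection{Notations}
The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\nF\cdot$ and $\|\cdot\|_*$. The norm $\nr Y$ is the Euclidean norm of the $r$ largest singular values of $Y$. It is unitarily invariant, and $\nF Y\le\sqrt2\nr Y$ if $Y$ has rank at most $2r$. The smallest singular value is $s_{\min}$. A matrix is \emph{$\chi$-conditioned} if all its singular values lie in $[1/\chi,\chi]$. The notation $\tilde O$ hides powers of the logarithms of $d$, $\kappa$ and the relative accuracy. We assume $d\ge2$.

\begin{definition}\label{def}
\textbf{(Gaussian sensing model).} The $A_i$ are independent symmetric matrices with independent entries on and above the diagonal, distributed as $N(0,1)$ on it and $N(0,1/2)$ above it. The $\epsilon_i$ are independent of each other and of the $A_i$, and $\mathbb E e^{x\epsilon_i}\le e^{\sigma^2x^2/2}$ for all $x\in\R$.
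\end{definition}

\section{Main Result}\label{sec:main}

We start FGD from a point that carries no information about the eigenvectors or the rank of $X^*$.

\begin{assumption}\label{as}
\textbf{(Small random initialization)} $F_0=e^{-L}\sqrt{\sigma_1}\,Z$ for some $L>0$, where $k\ge r$ and $Z\in\R^{d\times k}$ has i.i.d.\ $N(0,1/k)$ entries independent of the data.
\end{assumption}

Let $p_\chi$ be the probability that an $r\times k$ matrix with i.i.d.\ $N(0,1/k)$ entries is not $\chi$-conditioned. The next lemma, proved in Appendix~\ref{app:conc}, shows that a constant $\chi$ suffices under mild over-parameterization.

\begin{lemma}\label{lem:init}
Let $k\ge(1+\gamma)r$ with $\gamma>0$. There are $\chi,c>0$ depending only on $\gamma$ such that $p_\chi\le2e^{-ck}$. Also, for each $p>0$ there is $\chi$ depending only on $\gamma$ and $p$ such that $p_\chi\le p$.
\end{lemma}

\begin{theorem}\label{thm}
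\textbf{(Main result)} For every $\chi\ge1$ there are $C_0,C_1$, depending only on $\chi$, with the following property. Consider FGD under Definition~\ref{def} and Assumption~\ref{as}. Let $T$ be an integer with $L/(\eta\sigma_1)\le T\le e^d$, and put
\[
J=\big\lceil\log_2(8\eta\sigma_1T/L)\big\rceil,\qquad \es=\sigma\sqrt{d/n},\qquad \epsilon_{init}=\sigma_1e^{-L/100}.
\]
Suppose that
\begin{equation}\label{eq:hyp}
L\ge C_0J\log d,\qquad 0<\eta\le\frac1{C_0LJ^{3/2}\sigma_1},\qquad n\ge C_0J^3d\,\max\{rL^2,(\eta T\sigma)^2\}.
\end{equation}
Then the following hold with probability at least $1-p_\chi-7e^{-d}$.
\begin{enumerate}
\item[(a)] For $1\le t\le T$,
\[
\|X_t-X^*\|\le \frac{C_1L}{\eta t},\qquad \nF{X_t-X^*}\le \frac{C_1\sqrt r\,L}{\eta t}.
\]
\item[(b)] For $C_1L/(\eta\sigma_r)\le t\le T$,
\[
\|X_t-X^*\|\le C_1\es+\epsilon_{init},\qquad \nF{X_t-X^*}\le C_1\sqrt r\,\es+\epsilon_{init}.
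\]
For these $t$ we also have $\nF{X_t-\hat X}\le\epsilon_{init}$, where $\hat X$ is the least squares estimator over symmetric matrices of rank at most $r$.
\item[(c)] If $T\ge C_1L/(\eta\sigma_r)$ and in addition $n\ge C_0kd\max\{1,\sigma^2/\sigma_1^2\}$, then for all $t>T$,
\[
\nF{X_t-X^*}\le C_1\sqrt k\,\es+C_1\min\Big\{\epsilon_{init},\frac{\sqrt k}{\eta(t-T)}\Big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. We make three remarks.

\medskip\noindent\textit{(1) The sample size is nearly optimal and the error has the minimax order.}
Let $\sigma>0$ and $\ell=\log(2\kappa)$. Take $T=\lceil C_1L/(\eta\sigma_r)\rceil$, so that $J\asymp\ell$. Take $L$ to be a large multiple of $\ell\log d+\log(2+\sigma_1/\es)$, and $\eta$ a small multiple of $1/(L\ell^{3/2}\sigma_1)$. Provided $T\le e^d$, part (b) says that
\[
n\gtrsim d\max\{r,\sigma^2/\sigma_r^2\}\,L^2\ell^3\ \text{ samples and }\ T\asymp\kappa L^2\ell^{3/2}\ \text{ iterations}
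\]
give $\|X_T-X^*\|\lesssim\sigma\sqrt{d/n}$ and $\nF{X_T-X^*}^2\lesssim rd\sigma^2/n$. The latter is the minimax rate for rank $r$ matrices \citep{cp}. In effect, FGD computes the estimator that one would use if $r$ were known.

\medskip\noindent\textit{(2) Part (a) needs no lower bound on $\sigma_r$.}
Neither \eqref{eq:hyp} nor part (a) involves $\sigma_r$. The bound therefore applies even when some eigenvalues of $X^*$ lie below the noise level.

\medskip\noindent\textit{(3) With about $kd$ samples, no stopping rule is needed.}
Part (c) concerns the regime of \citet{zhuo}. With the choices in remark (1), it gives squared error $O(kd\sigma^2/n)$ at all later times. This removes their factor $\kappa^2\log d$, and it holds after $\tilde O(\kappa)$ iterations from a random start. When $\sigma=0$, part (c) gives $X_t\to X^*$.

\section{Proof of the main result}\label{sec:proof}

We first study the population flow under an arbitrary small input. We then show that the sampling and discretization errors of FGD form such an input.

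By rescaling we take $\sigma_1=1$, so that $\sigma_r=1/\kappa$. We choose a small constant $c_1$, then a much smaller $c_2$, and finally a large $C_0$. The letters $C,c$ denote positive constants that depend only on $\chi$, and not on these three. Put
\[
\bar\tau=\eta T,\qquad \psi(s)=\frac L{L+s},\qquad \psi_t=\psi(\eta t),\qquad \delta=\frac{c_2}{LJ^{3/2}} .
\]
Then $L\le\bar\tau\le2^JL/8$, and $\psi\ge2^{-J}$ on $[0,\bar\tau]$. For each fixed $C$, taking $C_0$ large in \eqref{eq:hyp} gives
\begin{equation}\label{eq:small}
\eta\le\delta,\qquad C\sqrt{rd/n}\le\delta,\qquad C\es\le\delta\psi(\bar\tau),\qquad (Cd)^{CJ}L^C\le e^{L/1000}.
\end{equation}
We use the last inequality freely to absorb prefactors into exponentials.

For $j\ge0$ let $\nu_j=2^{-j}$ and $\tau_j=2^jL/8$. \emph{Stage} $0$ is the time interval $[0,\tau_1)$, and stage $j\ge1$ is $[\tau_j,\tau_{j+1})$. We only consider times up to $\bar\tau$, and hence stages $j\le J$. Let the columns of $U^{(j)}$ be an orthonormal eigenbasis for the eigenvalues of $X^*$ in $(\nu_j,\nu_{j-1}]$; this block may be empty. Let $U_j=[U^{(1)},\dots,U^{(j)}]\in\R^{d\times r_j}$, so that $r_j\le r$.

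\subsection{Population analysis}

An \emph{input} is a bounded measurable family $W=(W_s)$ of symmetric matrices, extended by zero where it is not specified. It is \emph{admissible} if
\begin{equation}\label{eq:adm}
\|W_s\|\le \frac{c_1}{LJ^{3/2}}\,\psi(s)\qquad\text{for }0\le s\le\bar\tau .
\end{equation}
Admissible inputs form a convex set. For any $Z\in\R^{d\times k}$, let $\cX_s=\cX_s(W,Z)$ solve
\begin{equation}\label{eq:ric}
\dot\cX_s=(X^*+W_s)\cX_s+\cX_s(X^*+W_s)-2\cX_s^2,\qquad \cX_0=e^{-2L}ZZ^\top .
\end{equation}
For $W=0$ this is the population gradient flow. If $\dot P_s=(X^*+W_s)P_s$ and $P_0=I$, then differentiation verifies that
\begin{equation}\label{eq:closed}
\cX_\tau=Y_\tau\Big(I+2\int_0^\tau Y_s^\top Y_s\,ds\Big)^{-1}Y_\tau^\top,\qquad Y_s=e^{-L}P_sZ .
\end{equation}

\begin{lemma}\label{lem:stab}
\textbf{(Stability of the flow.)} Let $W$ be admissible and let $\tau$ lie in stage $j\ge1$. Suppose $\|Z\|\le8\chi$ and $s_{\min}(U_j^\top Z)\ge1/(8\chi)$. Then:
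\begin{enumerate}
\item[(a)] $\|\cX_\tau(W,Z)-X^*\|\le C\psi(\tau)$.
\item[(b)] In every unitarily invariant norm $\nn\cdot$, the derivative in a direction $(\partial W,\partial Z)$ satisfies
\[
\nn{\partial\cX_\tau}\le C\psi(\tau)\nn{\partial Z}+C\int_0^\tau\Gamma_\tau(s)\nn{\partial W_s}\,ds,\qquad \Gamma_\tau(s)=\psi(\tau)+\frac1{1+\tau-s}.
\]
\end{enumerate}
\end{lemma}

The Gaussian matrix $Z$ has norm about $1+\sqrt{d/k}$, so this lemma does not apply to it when $k\ll d$. The next lemma replaces it by a well conditioned matrix of rank at most $r$.

\begin{lemma}\label{lem:red}
\textbf{(Reduction to rank $r$.)} One can assign to each admissible $W$ matrices $R_j(W)\in\R^{d\times r_j}$ with orthonormal columns, such that $R_j$ depends only on $W|_{[0,\tau_j)}$ and consists of the first $r_j$ columns of $R_{j+1}$, and such that the following holds. For $\tau$ in stage $j$ and $\Theta\in\R^{r_j\times k}$, put
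\[
\Phi_\tau(W,\Theta)=\cX_\tau(W,R_j(W)\Theta),
\]
with $\Phi_\tau=0$ in stage $0$. This matrix is positive semidefinite and has rank at most $r$. Moreover:
\begin{enumerate}
\item[(a)] If $\Theta$ is $2\chi$-conditioned, then $\|\Phi_\tau(W,\Theta)-X^*\|\le C\psi(\tau)$.
\item[(b)] If $W,W'$ are admissible, $\nr{W_s-W'_s}\le\beta\delta\psi(s)$ for $s<\tau$, and every matrix on the segment $[\Theta,\Theta']$ is $2\chi$-conditioned, then
\[
\nr{\Phi_\tau(W,\Theta)-\Phi_\tau(W',\Theta')}\le C\psi(\tau)\big(c_2\beta+\nF{\Theta-\Theta'}\big).
\]
\item[(c)] If $W,W'$ are admissible and $\nr{W_s-W'_s}\le\beta\delta\psi(s)$ for $s<\tau_j$, then $\nF{R_j(W)-R_j(W')}\le Cc_2\beta$.
\item[(d)] If $\|Z\|\le4\sqrt d$ and $\Theta=R_j(W)^\top Z$ is $2\chi$-conditioned, then $\|\cX_\tau(W,Z)-\Phi_\tau(W,\Theta)\|\le e^{-L/20}$.
\end{enumerate}
In stage $0$ the conditions on $\Theta$ are vacuous.
\end{lemma}

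Both lemmas are proved in Appendix~\ref{app:pop}.

\subsection{Finite sample analysis}

Let $\cH Y=\frac1n\sum_i\ip{A_i}YA_i$ and $N=\frac1n\sum_i\epsilon_iA_i$. Writing $E=X-X^*$, define
\[
f(X)=\tfrac12\ip E{\cH E}-\ip NE,\qquad D(X)=(I-\cH)E+N .
\]
Then $f$ is the least squares objective up to an additive constant, and $G(X)=\nabla f(X)=E-D(X)$. Thus $D$ is the gap between the population and sample gradients. The following standard bounds are derived in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
On an event $\cE$ of probability at least $1-4e^{-d}$, we have $\|N\|\le C\es$ and $\|Z\|\le4\sqrt d$, and all symmetric $Y$ satisfy:
\begin{enumerate}
\item[(a)] $|\ip Y{(\cH-I)Y}|\le\delta\nF Y^2$ if $Y$ has rank at most $4r$;
\item[(b)] $\nr{(\cH-I)Y}\le\delta\nF Y$ if $Y$ has rank at most $3r$;
\item[(c)] $\nr{(\cH-I)Y}\le\delta\|Y\|_*$ and $\nF{\cH Y}\le2d\nF Y$.
\end{enumerate}
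\end{lemma}

\paragraph{FGD as a flow.}
For $0\le h<\eta$ and symmetric $X,D$, set $G=X-X^*-D$ and
\[
\cW_h(X,D)=D-h(GX+XG)+h^2GXG-hG^2(I-hG)^{-1}.
\]
The interpolation $F(\eta t+h)=(I-hG(X_t))F_t$ satisfies $\dot F=(X^*-FF^\top+W)F$ with $W_{\eta t+h}=\cW_h(X_t,D(X_t))$. Hence, as long as the inverses exist,
\begin{equation}\label{eq:embed}
X_t=\cX_{\eta t}(W,Z).
\end{equation}
Since $h\le\delta$, the formula for $\cW_h$ gives, for arguments of spectral norm at most $C$,
\begin{equation}\label{eq:W}
\begin{split}
\|\cW_h(X,D)\|&\le C\big(\|D\|+\delta\|X-X^*\|\big),\\
\nr{\cW_h(X,D)-\cW_h(X',D')}&\le C\big(\nr{D-D'}+\delta\nr{X-X'}\big).
\end{split}
\end{equation}

\paragraph{A rank $r$ surrogate.}
With $j$ the stage of $\eta t$, define recursively
\begin{equation}\label{eq:sur}
\bar X_t=\Phi_{\eta t}(\bar W,\Theta_j),\qquad \bar W_{\eta t+h}=\cW_h(\bar X_t,D(\bar X_t)),
\end{equation}
where $\Theta_j=R_j(\bar W)^\top Z$. We \emph{truncate} the input: whenever the value of $\bar W_s$ is undefined or violates \eqref{eq:adm}, we replace it by $0$. So $\bar W$ is always admissible. The recursion is well defined because $\bar X_t$ uses the input only before time $\eta t$. Let $\Theta$ be the last of the $\Theta_j$. Each $\Theta_j$ consists of the first $r_j$ rows of $\Theta$, and is $\chi$-conditioned if $\Theta$ is.

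\begin{lemma}\label{lem:ind}
The entries of $\Theta$ are i.i.d.\ $N(0,1/k)$ and independent of the data.
\end{lemma}

\begin{lemma}\label{lem:dec}
\textbf{(Sampling error along the surrogate.)} With probability at least $1-p_\chi-5e^{-d}$, the event $\cE$ holds, $\Theta$ is $\chi$-conditioned, no truncation occurs, and
\[
\|\bar X_t-X^*\|\le C\psi_t,\qquad\|D(\bar X_t)\|\le C\delta\psi_t\qquad\text{for all }t\le T .
\]
\end{lemma}

\begin{lemma}\label{lem:track}
\textbf{(FGD follows the surrogate.)} On the event of Lemma~\ref{lem:dec}, $\nF{X_t-\bar X_t}\le e^{-L/40}\psi_t$ for all $t\le T$.
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:fin}.

\subsection{Proof sketch for the main theorem}

Lemma~\ref{lem:conc} alone would bound $\|D(\bar X_t)\|$ by $C\sqrt r\,\delta\psi_t$. Lemma~\ref{lem:dec} saves the factor $\sqrt r$ by comparing the surrogate with virtual sequences, each of which ignores one direction of the sensing matrices. The virtual sequences share $\Theta$ with the surrogate. Had they shared $Z$, a change in $R_j$ would be multiplied by $\|Z\|$, which can be of order $\sqrt d$. Lemma~\ref{lem:ind} is what allows us to hold $\Theta$ fixed.

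The factor $\|Z\|$ does appear in the proof of Lemma~\ref{lem:track}. There it is paid only once per stage, and it multiplies an error of size $e^{-L/20}$. This is the reason for the condition $L\ge C_0J\log d$.

Part (a) follows at once from Lemmas~\ref{lem:dec} and~\ref{lem:track}. Once $\psi_t\ll\sigma_r$, the loss satisfies a gradient dominance inequality at the surrogate. This gives linear convergence to a tiny neighborhood of $\hat X$, and hence part (b). Part (c) uses the monotonicity of the loss.

\section{Discussion}\label{sec:disc}

We have shown that over-parameterized FGD from a small random start attains the minimax error with a nearly optimal number of samples. We close with two questions.

\medskip\noindent\textbf{Does the theorem contain the earlier results?}
It improves their sample size and error, but it does not cover all of their settings. \citet{zhuo} state their theorem for sub-Gaussian measurements, any warm start, a step size of order $1/\sigma_1$ and a target with a small spectral tail, and their bound for all large $t$ is in spectral norm. \citet{ss} and \citet{ding} need only restricted isometry, and their sample size does not grow as the initialization shrinks. Ours grows like $L^2$, and so depends logarithmically on the target accuracy. Like \citet{sz}, we use Gaussian measurements to decouple.

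\medskip\noindent\textbf{What happens when $k$ is very close to $r$?}
Theorem~\ref{thm} holds for every $k\ge r$, and its sample size is always polylogarithmic in $\kappa$. However, if $k/r\to1$ and $r\to\infty$, then $\chi$ must grow, and the bound is no longer linear in $r$. We leave this case open, together with the removal of the logarithmic factors.

\appendix

\section{Proofs for population analysis}\label{app:pop}

We have $\int_0^{\bar\tau}\psi=L\log(1+\bar\tau/L)\le LJ$. Partial fractions give
\[
\int_0^\tau\frac{\psi(s)\,ds}{1+\tau-s}=\frac L{L+1+\tau}\int_0^\tau\Big(\frac1{L+s}+\frac1{1+\tau-s}\Big)ds\le2\psi(\tau)\log(1+\tau)\le L\psi(\tau).
\]
Therefore, for $\tau\le\bar\tau$ and admissible $W$,
\begin{equation}\label{eq:int}
\int_0^\tau\Gamma_\tau(s)\psi(s)\,ds\le2LJ\psi(\tau),\qquad \omega:=\int_0^{\bar\tau}\|W_s\|\,ds\le \frac{c_1}{\sqrt J}\le\frac14 .
\end{equation}
Let $\Pi_\nu$ be the spectral projector of $X^*$ onto the eigenvalues larger than $\nu$. Once a threshold $\nu$ is fixed, we write $x^+=\Pi_\nu x$ and $x^-=x-x^+$.

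\subsection{Proof of Lemma~\ref{lem:stab}}

Choose $\lambda\in[L/(2\tau),2L/\tau]$ with $e^{2\lambda\tau-2L}=\lambda$. It exists by the intermediate value theorem, because $|\log\lambda|\le J<L$ on this interval. Since $\tau\ge L/4$, we have $\psi(\tau)/2\le\lambda\le10\psi(\tau)$. Also $\lambda\tau\ge1$ and $\lambda\ge\nu_j$. We split vectors at the threshold $\lambda$. The hypothesis then gives $\|x^+\|\le8\chi\|Z^\top x^+\|$ for all $x$.

Let $\Psi_s$ be the propagator from time $s$ to time $\tau$ of $\dot x=(X^*+W-2\cX)x$. Linearizing \eqref{eq:ric} gives
\begin{equation}\label{eq:lin}
\partial\cX_\tau=e^{-2L}\Psi_0(\partial Z\,Z^\top+Z\,\partial Z^\top)\Psi_0^\top+\int_0^\tau\Psi_s(\partial W_s\,\cX_s+\cX_s\,\partial W_s)\Psi_s^\top ds .
\end{equation}
We will show that
\begin{equation}\label{eq:psi}
\|\Psi_s\|\le Ce^{\lambda(\tau-s)},\qquad \|\cX_s\Psi_s^\top\|\le C\,\Gamma_\tau(s)\,e^{-\lambda(\tau-s)} .
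\end{equation}
Part (b) follows, since the exponentials cancel in the integral in \eqref{eq:lin} and $e^{-2L}\|\Psi_0\|^2\le C\lambda$.

Fix a unit vector $v$ and put
\[
a_s=e^{-\lambda(\tau-s)}\Psi_s^\top v,\qquad b_s=\lambda^{-1}e^{\lambda(\tau-s)}\cX_s\Psi_s^\top v,\qquad M=X^*-\lambda I,\qquad \rho_s=2\lambda e^{-2\lambda(\tau-s)} .
\]
Then $\int_0^\tau\rho_s\,ds\le1$. By \eqref{eq:ric} and the choice of $\lambda$,
\[
\dot a=-(M+W)a+\rho b,\qquad \dot b=(M+W)b,\qquad a_\tau=v,\qquad b_0=ZZ^\top a_0 .
\]
Let $m=1+\int_0^\tau\|W_s\|(\|a_s\|+\|b_s\|)\,ds$, and write $O(m)$ for a vector of norm at most $Cm$. We treat $Wa$ and $Wb$ as forcing terms and integrate each component in its stable direction.

\paragraph{Components below the threshold.}
Here $M\preceq0$. Integrating $b$ forward and $a$ backward gives
\begin{equation}\label{eq:minus}
b_s^-=e^{sM}b_0^-+O(m),\qquad a_s^-=-\Big(\int_s^\tau\rho_ue^{(2u-s)M}du\Big)b_0^-+O(m).
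\end{equation}
In particular, $a_0^-=-S_-b_0^-+O(m)$ for a matrix with $0\preceq S_-\preceq I$.

\paragraph{Components above the threshold.}
Here $M\succ0$. Write $b_\tau^+=\lambda^{-1}X^*z$ with $z=z^+$. Integrating $b$ backward and $a$ forward gives
\begin{equation}\label{eq:plus}
\begin{split}
b_s^+&=\lambda^{-1}X^*e^{-(\tau-s)M}z+O(m),\\
a_s^+&=e^{-sM}a_0^++e^{-(\tau-s)(X^*+\lambda I)}(I-e^{-2sX^*})z+O(m).
\end{split}
\end{equation}
The second line uses, for each eigenvalue $\mu>\lambda$, the identity
\[
\frac\mu\lambda\int_0^se^{-(s-u)(\mu-\lambda)}\rho_u\,e^{-(\tau-u)(\mu-\lambda)}du=e^{-(\tau-s)(\mu+\lambda)}(1-e^{-2s\mu}).
\]
Taking $s=\tau$ and inverting on the range of $\Pi_\lambda$, we get
\begin{equation}\label{eq:z}
z=(I-e^{-2\tau X^*})^{-1}(v^+-e^{-\tau M}a_0^+)+O(m).
\end{equation}
Since $\lambda\tau\ge1$, we have $\mu e^{-\tau(\mu-\lambda)}\le\lambda$ for all $\mu\ge\lambda$. Substituting \eqref{eq:z} into \eqref{eq:plus} therefore gives $b_0^+=-S_+a_0^++O(m)$, where $S_+=\lambda^{-1}X^*e^{-2\tau M}(I-e^{-2\tau X^*})^{-1}\succeq0$ on that range.

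\paragraph{Closing the estimate.}
Let $\theta=\|Z^\top a_0\|$. Then $\|b_0\|\le C\theta$, so $\|a_0^-\|\le C(\theta+m)$. It follows that
\[
\|a_0^+\|\le8\chi\big(\theta+\|Z^\top a_0^-\|\big)\le C(\theta+m).
\]
Because $S_+$ and $S_-$ are positive semidefinite,
\[
\theta^2=\ip{a_0^+}{b_0^+}+\ip{a_0^-}{b_0^-}\le Cm\big(\|a_0^+\|+\|b_0^-\|\big)\le Cm(\theta+m).
\]
Hence $\theta$, $\|a_0\|$, $\|b_0\|$ and $\|z\|$ are all at most $Cm$. For $\lambda<\mu\le1$ and $x\ge0$ we have $\mu e^{-x(\mu-\lambda)}\le\lambda+1/(1+x)$. So \eqref{eq:minus} and \eqref{eq:plus} give
\[
\|a_s\|\le Cm,\qquad \|b_s\|\le Cm\,\Gamma_\tau(s)/\psi(\tau).
\]
Inserting these bounds in the definition of $m$ and using \eqref{eq:adm} and \eqref{eq:int} yields $m\le1+Cc_1m$. Thus $m\le2$, which proves \eqref{eq:psi}.

\paragraph{Proof of part (a).}
First let $W=0$. Then \eqref{eq:z} holds with no error term, and
\[
(\cX_\tau-X^*)v=\lambda b_\tau^--X^*v^-+X^*(I-e^{-2\tau X^*})^{-1}\big(e^{-2\tau X^*}v^+-e^{-\tau M}a_0^+\big).
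\]
Each term has norm at most $C\lambda$. For general $W$, integrate part (b) along the segment from $0$ to $W$ and use \eqref{eq:int}. \qed

\subsection{Fast and slow directions}

\begin{lemma}\label{lem:dich}
Let $W$ be admissible, $\nu>0$ and $\tau\le\bar\tau$. There is a projection $K=K_{\tau,\nu}(W)$ onto the range of $\Pi_\nu$ along $\ker(\Pi_\nu P_\tau)$. For all $s\le\tau$ and all $x$,
\[
\|K-\Pi_\nu\|\le2\omega,\qquad \|P_s(I-K)\|\le2e^{\nu s},\qquad \|Kx\|\le4e^{-\nu s}\|P_sx\| .
\]
For another admissible $W'$, we have $\nF{K(W)-K(W')}\le4\int_0^\tau\nr{W_s-W'_s}\,ds$.
\end{lemma}

\begin{proof}
Let a vector or matrix $x$ solve $\dot x=(X^*-\nu I+W)x+g$ on $[s_0,s_1]$. In any unitarily invariant norm,
\begin{equation}\label{eq:d1}
\nn{x_s^-}\le\nn{x_{s_0}^-}+\int_{s_0}^s\nn{Wx+g},\qquad \nn{x_s^+}\le\nn{x_{s_1}^+}+\int_s^{s_1}\nn{Wx+g}.
\end{equation}
Adding these and using $\omega\le1/4$ gives
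\begin{equation}\label{eq:d2}
\sup_s\nn{x_s}\le2\Big(\nn{x_{s_0}^-}+\nn{x_{s_1}^+}+\int_{s_0}^{s_1}\nn g\Big).
\end{equation}
In particular, $\Pi_\nu P_\tau$ is injective on the range of $\Pi_\nu$. If $U$ is an orthonormal basis of this range, then $K=U(U^\top P_\tau U)^{-1}U^\top P_\tau$ is the required projection.

The matrix $V_s=e^{-\nu s}P_s(I-K)$ solves the equation with $g=0$, $V_0^-=I-\Pi_\nu$ and $V_\tau^+=0$. So $\|V_s\|\le2$ by \eqref{eq:d2}, and $\|K-\Pi_\nu\|=\|V_0^+\|\le2\omega$ by \eqref{eq:d1}. If $V'$ corresponds to $W'$, then $V-V'$ has zero boundary data and forcing $(W-W')V'$. The Lipschitz bound follows from \eqref{eq:d2}, since $K(W)-K(W')$ has rank at most $r$.

Finally, write $x_u=e^{-\nu u}P_ux=y_u+z_u$, where $y_u=e^{-\nu u}P_uKx$. Then $y_0^-=0$ and $z_\tau^+=0$. Apply \eqref{eq:d1} and \eqref{eq:d2} to $y$ on $[0,s]$ and to $z$ on $[s,\tau]$. This gives
\[
\|Kx\|\le2\|y_s^+\|,\qquad \|y_s^-\|\le\tfrac12\|y_s^+\|,\qquad \|z_s^+\|\le\tfrac12\|z_s^-\| .
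\]
Hence $\|y_s^+\|\le\|x_s\|+\frac12\|z_s^-\|$ and $\|z_s^-\|\le\|x_s\|+\frac12\|y_s^+\|$. So $\|y_s^+\|\le2\|x_s\|$, and $\|Kx\|\le4\|x_s\|$.
\end{proof}

Combining two of these bounds at time $\min\{\tau,\tau'\}$ gives, for the same input,
\begin{equation}\label{eq:nest}
\|K_{\tau',\nu'}(I-K_{\tau,\nu})\|\le8e^{-(\nu'-\nu)\min\{\tau,\tau'\}} .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:red}}

Put $K_i=K_{\tau_i,\nu_i}(W)$ and $B_j=[K_1^\top U^{(1)},\dots,K_j^\top U^{(j)}]$. By Lemma~\ref{lem:dich} and \eqref{eq:int},
\[
\|B_j-U_j\|\le2\omega\sqrt J\le1/4 .
\]
Let $R_j$ be the Gram--Schmidt orthonormalization of $B_j$. These matrices are nested and depend only on $W|_{[0,\tau_j)}$. They satisfy
\[
s_{\min}(U_j^\top R_j)\ge s_{\min}(U_j^\top B_j)/\|B_j\|\ge1/2 .
\]
The rank and positivity of $\Phi_\tau$ follow from \eqref{eq:closed}.

In stage $0$, parts (a)--(c) are trivial, and (d) follows from $\|\cX_\tau\|\le\|Y_\tau\|^2\le Cd\,e^{-3L/2}$. From now on let $j\ge1$.

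\paragraph{Parts (a)--(c).}
If $\Theta$ is $2\chi$-conditioned, then $\|R_j\Theta\|\le2\chi$ and $s_{\min}(U_j^\top R_j\Theta)\ge1/(4\chi)$. So Lemma~\ref{lem:stab} applies to $R_j\Theta$ and gives (a).

Now differentiate along the segment from $W$ to $W'$. Lemma~\ref{lem:dich} gives $\nF{\partial B_j}\le4\sqrt J\beta\delta LJ=4c_2\beta$. Write $B_j=R_jS$ with $S$ upper triangular, so that $\|S^{-1}\|\le4/3$. Let $V=\partial B_j\,S^{-1}$ and $\Omega=\partial S\,S^{-1}$. Then
\[
\partial R_j=V-R_j\Omega,\qquad \Omega+\Omega^\top=R_j^\top V+V^\top R_j .
\]
As $\Omega$ is triangular, $\nF\Omega\le\nF{\Omega+\Omega^\top}\le2\nF V$. Thus $\nF{\partial R_j}\le3\nF V\le16c_2\beta$, which proves (c).

For (b), move $W$ and $\Theta$ along their segments together. Lemma~\ref{lem:stab} applies at every point, and $\nF{\partial(R_j\Theta)}\le Cc_2\beta+\nF{\Theta-\Theta'}$. By \eqref{eq:int}, the integral in Lemma~\ref{lem:stab}(b) is at most $2c_2\beta\psi(\tau)$. This proves (b).

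\paragraph{Part (d).}
Let $Z_\perp=Z-R_j\Theta$. Then $B_j^\top Z_\perp=0$ and $\|Z_\perp\|\le4\sqrt d$. For $i<j$ we have $(\nu_i-\nu_j)\tau_i\ge L/16$, while $K_j(I-K_j)=0$. So \eqref{eq:nest} gives $\|B_j^\top(I-K_j)\|\le8\sqrt Je^{-L/16}$. The columns of $K_jZ_\perp$ lie in the range of $U_j$, and hence
\[
\tfrac34\|K_jZ_\perp\|\le\|B_j^\top K_jZ_\perp\|=\|B_j^\top(I-K_j)Z_\perp\|\le C\sqrt{Jd}\,e^{-L/16}.
\]
Let $K=K_{\tau,2\nu_j}(W)$. We have $\|K\|\le2$, and $\|K(I-K_j)\|\le8e^{-L/8}$ by \eqref{eq:nest}. Therefore $\|KZ_\perp\|\le C\sqrt{Jd}\,e^{-L/16}$.

Put $Z'=R_j\Theta+KZ_\perp$. Lemma~\ref{lem:stab} applies on the whole segment from $R_j\Theta$ to $Z'$, so
\begin{equation}\label{eq:Zp}
\|\cX_\tau(W,Z')-\Phi_\tau(W,\Theta)\|\le C\sqrt{Jd}\,e^{-L/16},\qquad \|\cX_\tau(W,Z')\|\le C .
\end{equation}
The remainder $Z-Z'=(I-K)Z_\perp$ grows slowly. Since $2\nu_j\tau\le L/2$, Lemma~\ref{lem:dich} gives
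\[
e^{-L}\|P_s(Z-Z')\|\le\zeta:=8\sqrt d\,e^{-L/2}\qquad\text{for }s\le\tau .
\]
By \eqref{eq:closed}, for every unit vector $v$,
\[
\sqrt{v^\top\cX_\tau v}=\max_{x\ne0}\frac{\ip v{Y_\tau x}}{\big(\|x\|^2+2\int_0^\tau\|Y_sx\|^2ds\big)^{1/2}} .
\]
Replacing $Z$ by $Z'$ changes the numerator by at most $\zeta\|x\|$. It changes the denominator, which is at least $\|x\|$, by at most $\sqrt{2\tau}\zeta\|x\|$. So each of the two maxima is at most $1+\sqrt{2\tau}\zeta$ times the other, plus $\zeta$. It follows that $\|\cX_\tau(W,Z)-\cX_\tau(W,Z')\|\le C\sqrt\tau\,\zeta$. Together with \eqref{eq:Zp} and \eqref{eq:small}, this proves (d). \qed

\section{Proofs for the finite sample analysis}\label{app:fin}

\subsection{Proof of Lemma~\ref{lem:ind}}

Condition on the data. The input $\bar W|_{[0,\tau_j)}$ is computed from iterates in stages before $j$. Hence $R_j=R_j(\bar W)$ is a measurable function of $\Theta_{j-1}$, where $R_0$ and $\Theta_0$ are empty.

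Suppose that, given $\Theta_{j-1}$, the matrix $Z$ has the law of $R_{j-1}\Theta_{j-1}+(I-R_{j-1}R_{j-1}^\top)Z'$, with $Z'$ an independent copy of $Z$. This holds for $j=1$. Given $\Theta_{j-1}$, the new columns of $R_j$ are fixed, orthonormal and orthogonal to $R_{j-1}$. So the new rows of $\Theta_j$ conditionally have i.i.d.\ $N(0,1/k)$ entries, and they are conditionally independent of $(I-R_jR_j^\top)Z$. This gives the hypothesis for the next index. The resulting law of $\Theta$ is the stated one and does not depend on the data. \qed

\subsection{Proof of Lemma~\ref{lem:dec}}

Fix a $1/4$-net $\cN$ of the unit sphere with $|\cN|\le9^d$. For symmetric $Y$ we have $\|Y\|\le2\max_{w\in\cN}|w^\top Yw|$ \citep[Chapter 4]{versh}.

\paragraph{Removing one direction.}
This construction follows \citet{sz}. For $w\in\cN$, let $g_i=w^\top A_iw$ and $A_i^w=A_i-g_iww^\top$. The $g_i$ are i.i.d.\ standard normal. By Gaussianity and Lemma~\ref{lem:ind}, they are independent of the $\sigma$-field $\mathcal F_w$ generated by $\Theta$ and all the $A_i^w$ and $\epsilon_i$. With $E=X-X^*$, define
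\[
f^w(X)=\frac1{2n}\sum_i\ip{A_i^w}E^2+\frac12(w^\top Ew)^2-\frac1n\sum_i\epsilon_i\ip{A_i^w}E,\qquad D^w(X)=E-\nabla f^w(X).
\]
Then $w^\top D^w(X)w=0$. Expanding $A_i=A_i^w+g_iww^\top$ gives
\begin{equation}\label{eq:diff}
(D^w-D)(X)=\nabla(f-f^w)(X)=\big(\xi_w(E)-w^\top Nw\big)ww^\top+(w^\top Ew)(\cH-I)(ww^\top),
\end{equation}
where
\[
\xi_w(E)=\frac1n\sum_ig_i\ip{A_i^w}E=w^\top\big[(\cH-I)\big(E-(w^\top Ew)ww^\top\big)\big]w .
\]
On $\cE$, for $E$ of rank at most $2r$, we therefore have
\begin{equation}\label{eq:diffb}
\nr{(D^w-D)(X)}\le|\xi_w(E)|+\delta\|E\|+C\es,\qquad |\xi_w(E)|\le\delta\nF E .
\end{equation}
If $E$ is also $\mathcal F_w$-measurable, then $\xi_w(E)$ is centered Gaussian given $\mathcal F_w$. Its conditional variance is $n^{-2}\sum_i\ip{A_i^w}E^2$, which is at most $2\nF E^2/n$ on $\cE$. Hence
\begin{equation}\label{eq:xi}
\mathbb P\Big(\cE\cap\big\{|\xi_w(E)|>C\sqrt{d/n}\,\nF E\big\}\Big)\le e^{-6d}.
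\end{equation}

\paragraph{Virtual sequences.}
Define $(X_t^w,W^w)$ by the truncated recursion \eqref{eq:sur}, with $D^w$ in place of $D$ and with the \emph{same} matrices $\Theta_j$. These sequences are $\mathcal F_w$-measurable, and $X_t^w$ has rank at most $r$. Apply \eqref{eq:xi} to $X_t^w-X^*$ for all $w\in\cN$ and $t\le T$. Since $T\le e^d$, the total failure probability is at most $e^{-d}$.

We work on the event where these bounds hold, $\cE$ holds and $\Theta$ is $\chi$-conditioned. By Lemma~\ref{lem:ind}, it has the stated probability. Lemma~\ref{lem:red}(a) bounds both $\|\bar X_t-X^*\|$ and $\|X_t^w-X^*\|$ by $C\psi_t$. So $|\xi_w(X_t^w-X^*)|\le C\sqrt{rd/n}\,\psi_t$. By \eqref{eq:diffb} and \eqref{eq:small},
\begin{equation}\label{eq:virt}
\nr{(D^w-D)(X_t^w)}\le C\delta\psi_t .
\end{equation}

We show by induction that $\nr{\bar X_t-X_t^w}\le\psi_t$ for all $w$. Both matrices vanish at $t=0$. If the claim holds at $t$, then Lemma~\ref{lem:conc}(b) and \eqref{eq:virt} give
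\[
\nr{D(\bar X_t)-D^w(X_t^w)}\le C\delta\psi_t\qquad\text{for all }w\in\cN .
\]
Since $w^\top D^w(X_t^w)w=0$, the net bound yields $\|D(\bar X_t)\|\le C\delta\psi_t$. Then also $\|D^w(X_t^w)\|\le C\delta\psi_t$. By \eqref{eq:W} and $c_2\ll c_1$, no input is truncated on $[\eta t,\eta(t+1))$, and $\nr{\bar W_s-W_s^w}\le C\delta\psi(s)$ there. The same holds on all earlier intervals, with the same constant. Lemma~\ref{lem:red}(b) now gives
\[
\nr{\bar X_{t+1}-X_{t+1}^w}\le Cc_2\psi_{t+1}\le\psi_{t+1}.
\]
This completes the induction, and the assertions of the lemma were established along the way. \qed

\subsection{Proof of Lemma~\ref{lem:track}}

Let $W$ be the untruncated input in \eqref{eq:embed}, and put $\beta_j=2^Jd\,(4\sqrt d)^je^{-L/20}$. By \eqref{eq:small}, $3\beta_J\le e^{-L/40}$. We prove the following by induction on $t$, with $j$ the stage of $\eta t$. The input $W$ is defined and admissible on $[0,\eta t)$, and there is a symmetric $\tilde X_t$ of rank at most $r$ such that
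\begin{equation}\label{eq:ih}
\|X_t-\tilde X_t\|_*\le\beta_0\psi_t,\qquad \nr{\tilde X_t-\bar X_t}\le\beta_j\psi_t .
\end{equation}
These bounds imply $\nF{X_t-\bar X_t}\le3\beta_j\psi_t$, which proves the lemma. By Lemma~\ref{lem:conc}, they also imply $\nr{D(X_t)-D(\bar X_t)}\le3\delta\beta_j\psi_t$.

Assume the claim at all indices below $t$. By Lemma~\ref{lem:dec} and \eqref{eq:W}, the input $W$ is defined and admissible on $[0,\eta t)$. Moreover,
\begin{equation}\label{eq:WW}
\nr{W_s-\bar W_s}\le C\beta_i\delta\psi(s)\qquad\text{for $s<\eta t$ in stage $i$}.
\end{equation}
If $j=0$, take $\tilde X_t=0=\bar X_t$ and apply Lemma~\ref{lem:red}(d).

If $j\ge1$, let $\Theta'=R_j(W)^\top Z$. The matrix $R_j$ depends only on the stages before $j$. So Lemma~\ref{lem:red}(c) and \eqref{eq:WW} give
\[
\nF{\Theta'-\Theta_j}\le4\sqrt d\cdot Cc_2\beta_{j-1}=Cc_2\beta_j .
\]
In particular, the segment $[\Theta_j,\Theta']$ is $2\chi$-conditioned. Take $\tilde X_t=\Phi_{\eta t}(W,\Theta')$. Lemma~\ref{lem:red}(d) gives $\|X_t-\tilde X_t\|_*\le de^{-L/20}\le\beta_0\psi_t$. Lemma~\ref{lem:red}(b) gives $\nr{\tilde X_t-\bar X_t}\le Cc_2\beta_j\psi_t\le\beta_j\psi_t$. This proves \eqref{eq:ih}. \qed

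\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

We work on the event of Lemma~\ref{lem:dec}. Claims (b) and (c) each exclude one more event of probability at most $e^{-d}$. Write $q(X)=\tr\big(G(X)XG(X)\big)$.

\paragraph{Proof for claim (a).}
Combine Lemmas~\ref{lem:dec} and~\ref{lem:track}, using $\psi_t\le L/(\eta t)$ and the fact that $\bar X_t-X^*$ has rank at most $2r$.

\paragraph{Proof for claim (b): convergence to $\hat X$.}
We may assume that the range of $t$ is nonempty, so that $\kappa\le2^J$. By Lemma~\ref{lem:conc}(a), $f$ has a minimizer $\hat X$ over symmetric matrices of rank at most $r$. Let $\hat f=f(\hat X)$.

Call a symmetric $X$ \emph{regular} if it has rank at most $r$, $\|X-X^*\|\le\sigma_r/4$ and $\|G(X)\|\le\sigma_r/4$. Such an $X$ is positive semidefinite, with $r$ eigenvalues of size at least $3\sigma_r/4$. For regular $X$ and any symmetric $X'$ of rank at most $r$, Lemmas~\ref{lem:conc}(a) and~\ref{lem:curv} give
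\begin{equation}\label{eq:growth}
f(X')-f(X)\ge-2\sqrt{\kappa q(X)}\,\nF{X'-X}+\tfrac15\nF{X'-X}^2 .
\end{equation}
Lemma~\ref{lem:desc} with $h=1/15$ gives $q(X)\le15(f(X)-\hat f)$. Taking $X'=\hat X$ in \eqref{eq:growth}, we obtain
\begin{equation}\label{eq:PL}
f(X)-\hat f\le5\kappa q(X),\qquad \nF{X-\hat X}^2\le100\kappa q(X)\le1500\kappa\big(f(X)-\hat f\big).
\end{equation}

By Lemma~\ref{lem:dec}, there is $t_0\le C\kappa L/\eta$ such that $\|\bar X_t-X^*\|$ and $\|G(\bar X_t)\|$ are at most $\sigma_r/8$ for $t_0\le t\le T$. One step of FGD satisfies $f(X_{t+1})=f(X_t)+\eta\phi(X_t)$, where
\[
\phi(X)=\ip GV+\tfrac\eta2\ip V{\cH V},\qquad V=-GX-XG+\eta GXG,\qquad G=G(X).
\]
By Lemma~\ref{lem:conc}(c), the polynomials $f$ and $\phi$ are $d^C$-Lipschitz on $\{\|X\|\le2\}$. By Lemma~\ref{lem:track}, their values at $X_t$ and $\bar X_t$ differ by at most $\zeta=d^Ce^{-L/40}$. Lemma~\ref{lem:desc} gives $\phi(\bar X_t)\le-q(\bar X_t)$. With \eqref{eq:PL}, this yields
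\[
f(X_{t+1})-\hat f\le\Big(1-\frac\eta{5\kappa}\Big)\big(f(X_t)-\hat f\big)+2\eta\zeta\qquad\text{for }t_0\le t<T .
\]
Also $f(X_{t_0})-\hat f\le d+\zeta$ by \eqref{eq:PL}. For $t_0+\kappa L/\eta\le t\le T$, we conclude that $f(\bar X_t)-\hat f\le2de^{-L/5}+11\kappa\zeta$. By \eqref{eq:PL}, Lemma~\ref{lem:track} and \eqref{eq:small}, both $\bar X_t$ and $X_t$ are then within $e^{-L/100}$ of $\hat X$ in Frobenius norm.

It follows that $\hat X$ is regular, and therefore $q(\hat X)=0$. So \eqref{eq:growth} becomes
\begin{equation}\label{eq:qg}
f(X')-\hat f\ge\tfrac15\nF{X'-\hat X}^2 .
\end{equation}
In particular, $\hat X$ is unique.

\paragraph{Proof for claim (b): the error of $\hat X$.}
Let $\hat E=\hat X-X^*$. From $\hat f\le f(X^*)=0$ and Lemma~\ref{lem:conc}, we get
\[
\tfrac{1-\delta}2\nF{\hat E}^2\le\sqrt{2r}\,\|N\|\nF{\hat E},\qquad\text{so}\qquad \nF{\hat E}\le C\sqrt r\,\es .
\]
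It remains to bound the spectral norm. Let $\mathcal C$ be the deterministic compact set of symmetric $X$ of rank at most $r$ with $\nF{X-X^*}\le C\sqrt r\,\es$, so that $\hat X\in\mathcal C$. For $w\in\cN$, let $\hat X^w$ be an $\mathcal F_w$-measurable minimizer of $f^w$ over $\mathcal C$. By \eqref{eq:xi}, outside an event of probability $e^{-d}$ we have $|\xi_w(\hat X^w-X^*)|\le C\es$ for all $w$.

Put $V=\hat X^w-\hat X$. Since $\xi_w$ is linear and $|\xi_w(V)|\le\delta\nF V$, equation \eqref{eq:diff} gives
\begin{equation}\label{eq:seg}
\nr{(D^w-D)(X)}\le C\es+\delta\|\hat E\|+2\delta\nF V\qquad\text{for $X$ on the segment }[\hat X,\hat X^w].
\end{equation}
By \eqref{eq:qg}, the optimality of $\hat X^w$, and $\nabla(f-f^w)=D^w-D$,
\[
\tfrac15\nF V^2\le(f-f^w)(\hat X^w)-(f-f^w)(\hat X)\le\sqrt2\big(C\es+\delta\|\hat E\|+2\delta\nF V\big)\nF V .
\]
Thus $\nF V\le C(\es+\delta\|\hat E\|)$. Now use \eqref{eq:seg} at $\hat X$, the identity $w^\top D^w(\hat X)w=0$ and the net bound. They give $\|D(\hat X)\|\le C(\es+\delta\|\hat E\|)$.

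Since $q(\hat X)=0$, we have $G(\hat X)\hat X=0$. By regularity, $\|G(\hat X)\|$ is then the $(r+1)$-st singular value of $\hat X-G(\hat X)=X^*+D(\hat X)$, read as zero if $r=d$. So $\|G(\hat X)\|\le\|D(\hat X)\|$, and
\[
\|\hat E\|\le2\|D(\hat X)\|\le C(\es+\delta\|\hat E\|).
\]
Hence $\|\hat E\|\le C\es$, which completes claim (b).

\paragraph{Proof for claim (c).}
By \eqref{eq:rip}, outside an event of probability $e^{-d}$ we have $|\ip Y{(\cH-I)Y}|\le\nF Y^2/10$ for all symmetric $Y$ of rank at most $4k$. For $X$ of rank at most $k$ and $E=X-X^*$, it follows that
\begin{equation}\label{eq:fk}
\big|f(X)-\tfrac12\nF E^2\big|\le\tfrac14\nF E^2+Ck\es^2,\qquad \|G(X)\|\le2\nF E+C\es .
\end{equation}
Claim (b) and $k\es^2\le1$ give $f(X_T)\le C(k\es^2+e^{-L/50})\le C$. On this sublevel set, $\|X\|+\|G(X)\|\le C$. So Lemma~\ref{lem:desc} and induction give
\[
f(X_{t+1})\le f(X_t)-\eta q(X_t)\qquad\text{for all }t\ge T .
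\]

Fix $t>T$ and a sufficiently large constant $C'$. If $f(X_t)\le C'k\es^2$, the claim follows from \eqref{eq:fk}. Otherwise $f(X)>C'k\es^2$ for each $X\in\{X_T,\dots,X_t\}$. For these iterates, with $G=G(X)$, we then have
\[
f(X)\asymp\nF E^2\le Ce^{-L/50},\qquad \ip GE\ge\tfrac12\nF E^2,\qquad \nF E+\|G\|\le\sigma_r/16 .
\]
Write $X=X'+X''$, where $X'$ is the best rank $r$ approximation of $X$. Then $\nF{X''}\le\nF E$ and $\nF{X'-X^*}\le2\nF E$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:curv} give
\begin{align*}
\ip G{X''}&\le\sqrt{q(X)\tr X''}\le k^{1/4}\sqrt{q(X)\nF E},\\
\ip G{X'-X^*}&\le4\sqrt{q(X)\nF E}+\tfrac14\nF E^2 .
\end{align*}
Adding these shows that $q(X)\ge c\nF E^3/\sqrt k\ge cf(X)^{3/2}/\sqrt k$. So $f^{-1/2}$ grows by at least $c\eta/\sqrt k$ at each step from $T$ to $t$. Hence $\nF{X_t-X^*}\le C\sqrt k/(\eta(t-T))$. We also showed that $\nF{X_t-X^*}\le Ce^{-L/100}$, and claim (c) follows. \qed

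\section{Supporting Lemmas}

\begin{lemma}\label{lem:curv}
Let $X\succeq0$ have rank $r$ and nonzero eigenvalues at least $1/(2\kappa)$. For any symmetric $G$ and any symmetric $X'$ of rank at most $r$,
\[
|\ip G{X'-X}|\le2\sqrt{\kappa\tr(GXG)}\,\nF{X'-X}+\kappa\|G\|\nF{X'-X}^2 .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the range of $X$, and let $G_\perp=(I-\Pi)G(I-\Pi)$. Then $\nF{G-G_\perp}^2\le2\nF{G\Pi}^2\le4\kappa\tr(GXG)$, which accounts for the first term. For $G\ne0$, put $Y=\pm G_\perp/(2\kappa\|G\|)$. By the Eckart--Young theorem, $X$ is a best rank $r$ approximation of $X+Y$. So $\nF{X+Y-X'}^2\ge\nF Y^2$, that is, $2\ip Y{X'-X}\le\nF{X'-X}^2$. This gives the second term.
\end{proof}

\begin{lemma}\label{lem:desc}
Let $X\succeq0$ have rank at most $m$, and suppose $\ip V{\cH V}\le2\nF V^2$ for symmetric $V$ of rank at most $2m$. Let $G=G(X)$. If $h\ge0$ and $h(\|X\|+\|G\|)\le1/10$, then
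\[
f\big((I-hG)X(I-hG)\big)\le f(X)-hq(X).
\]
\end{lemma}

\begin{proof}
The increment $V=-h(GX+XG)+h^2GXG$ has rank at most $2m$. It satisfies $\ip GV\le-1.9hq(X)$ and $\nF V^2\le(2.1h)^2\|X\|q(X)\le0.45hq(X)$. The claim follows from $f(X+V)=f(X)+\ip GV+\frac12\ip V{\cH V}$.
\end{proof}

\section{Concentration bounds}\label{app:conc}

We use two published results. The first is the restricted isometry property (\citealp{cp}; in this form, \citealp[Section 2.1]{sz}). There is a universal $C$ such that, if $0<\delta'\le1$ and $n\ge Cmd/\delta'^2$, then with probability at least $1-e^{-d}$,
\begin{equation}\label{eq:rip}
|\ip Y{(\cH-I)Y}|\le\delta'\nF Y^2\quad\text{for all symmetric $Y$ of rank at most }m .
\end{equation}
The second concerns an $a\times b$ matrix of i.i.d.\ standard normal entries \citep[Theorem II.13]{ds}. For $x\ge0$, its largest singular value exceeds $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$. If $a\le b$, its smallest singular value is below $\sqrt b-\sqrt a-x$ with probability at most $e^{-x^2/2}$.

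\begin{proof}[Proof of Lemma~\ref{lem:init}]
Let $u=(1-(1+\gamma)^{-1/2})/2$. The second result with $x=u\sqrt k$ gives $p_\chi\le2e^{-u^2k/2}$ for $\chi=\max\{3,1/u\}$. This is at most $p$ except for finitely many pairs $(r,k)$. For each of those pairs, $p_\chi$ decreases to $0$ as $\chi\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Part (a) is \eqref{eq:rip} with $m=4r$. By polarization, $|\ip{Y'}{(\cH-I)Y}|\le\delta\nF Y\nF{Y'}$ whenever the two ranks sum to at most $4r$. Maximizing over $Y'$ of rank at most $r$ gives (b). Expanding $Y$ into rank one matrices gives the first half of (c). It also gives $\ip Y{\cH Y}\le2\|Y\|_*^2\le2d\nF Y^2$, which is the second half because $\cH$ is positive semidefinite.

The second result with $x=\sqrt{2d}$ gives $\|Z\|\le4\sqrt d$ with probability at least $1-e^{-d}$. By Bernstein's inequality, $\sum_i\epsilon_i^2\le Cn\sigma^2$ with probability at least $1-e^{-d}$. Given the noise, $N$ has the law of $n^{-1}(\sum_i\epsilon_i^2)^{1/2}A_1$. Finally, $A_1$ has the law of the symmetric part of a standard Gaussian matrix, so $\|A_1\|\le4\sqrt d$ with probability at least $1-e^{-d}$. Hence $\|N\|\le C\es$.
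\end{proof}

\end{document}
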